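# When mediators matter: The strategy representability gap of Bayesian games with Markov priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian game with monotone submodular social welfare, the strategy representability gap (SR gap) is the fraction of the optimal welfare that players can achieve when each acts on their own type alone. Fujii (2025) showed that its worst-case value is $1-1/\mathrm e$ for independent priors and $\Theta(1/\sqrt n)$ for arbitrary priors on $n$ players. We ask which conditional independence relations among the types prevent this collapse when the correlation may be arbitrarily strong.

We answer this question, up to a universal constant, for every undirected graphical model. Over priors that are Markov with respect to a graph $G$ on the players, the worst-case SR gap lies between $1/(4\sqrt\kappa+2)$ and $2/\sqrt\kappa$, where $\kappa$ is the largest number of non-cut vertices in a connected component of $G$. Closing a path into a cycle thus turns a constant gap into $\Theta(1/\sqrt n)$. For Markov chains of unrestricted length, the worst-case gap lies in $[1/4,(3-\sqrt5)/2]$, with no mixing assumption. For $K$ Markov chains that are arbitrarily correlated with each other, a new exponent appears: the worst-case gap is $\Theta(\max\{K^{-2/3},n^{-1/2}\})$. The same orders govern the price of anarchy of Bayes (coarse) correlated equilibria in valid utility games and the price of stability of Bayes–Nash equilibria in basic utility games.

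## 1 Introduction

A mediator who collects the players' types can recommend actions that depend on the whole type profile. Without such communication, each action depends on one type only. For games with submodular social welfare, Fujii (2025) measured the resulting loss by the *strategy representability gap* (SR gap), and showed that it controls the price of anarchy (PoA) and the price of stability (PoS) in Bayesian versions of the valid and basic utility games of Vetta (2002). The worst-case gap is a constant for independent types and $\Theta(1/\sqrt n)$ for arbitrary types.

Many priors belong to neither extreme. The conditions observed by stations along a road are strongly correlated, but a station may screen off those on its left from those on its right. Stations on a ring road, a river network or a grid satisfy other relations of this kind. The standard way to record them is a graph $G$ on the players, with respect to which the prior is a Markov random field.

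The goal of this paper is to determine for which graphs the players can do without a mediator. The strength of the correlation cannot be the whole answer, since the gap equals $1$ when all players have the same type. Degree and treewidth turn out not to be the answer either. What matters is the number of players whose removal does not disconnect their component.

**Table 1.** Worst-case SR gap. Larger values are better. The first two rows take the infimum over $n$.

| Prior | SR gap |
|---|---|
| Independent (Fujii, 2025) | $1-1/\mathrm e$ |
| Markov chain | in $[0.25,\,0.382]$ |
| Markov on a tree with $\ell$ leaves | $\Theta(1/\sqrt\ell)$ |
| Markov on a cycle or a square grid; second-order Markov chain | $\Theta(1/\sqrt n)$ |
| Markov on any graph $G$ | $\Theta(1/\sqrt{\kappa(G)})$ |
| $K$ mutually correlated Markov chains | $\Theta(\max\{K^{-2/3},n^{-1/2}\})$ |
| Arbitrary (Fujii, 2025) | $\Theta(1/\sqrt n)$ |

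### 1.1 Our contribution

Call a vertex $v$ of a connected component $C$ *non-cut* if $C-v$ is connected or empty. Let $\kappa(G)$ be the largest number of non-cut vertices in a component of $G$. All results concern finite games with non-negative monotone submodular welfare.

- For every graph $G$, the worst-case SR gap over $G$-Markov priors lies between $1/(4\sqrt{\kappa(G)}+2)$ and $2/\sqrt{\kappa(G)}$ (Section 3). The upper bound holds even for coverage welfare and strictly positive priors with pairwise interactions. The edgeless and complete graphs recover the orders of Fujii's two bounds.
- For every Markov chain prior, the SR gap is at least $1/4$, and at least $0.317$ for coverage welfare. For long chains it can come arbitrarily close to $(3-\sqrt5)/2\approx0.382$ or lie below it, even for coverage welfare (Section 4.1).
- If the players split into $K$ groups and the types in each group form a Markov chain, the worst-case SR gap is $\Theta(\max\{K^{-2/3},n^{-1/2}\})$ (Section 4.2). In particular, $K$ correlated chains can be polynomially worse than $K$ correlated players.
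- These orders carry over to the PoA in valid utility games and to the PoS of Bayes–Nash equilibria in basic utility games. In basic utility games with $G$-Markov priors, the largest factor by which the best communication equilibrium beats the best Bayes–Nash equilibrium is $\Theta(\sqrt{\kappa(G)})$ (Section 5).

All lower bounds are achieved by one strategy, which does not use the graph. Each player samples a type profile from their posterior and plays their own part of its optimum. To analyze it, we start from fully informed players and make them forget in two stages. A stage costs a factor of $2$ if the information that the players retain is nested, and $O(\sqrt K)$ if it splits into $K$ nested families. On a graph, one stage of each kind suffices.

For the matching upper bound, we hide a global state behind a one-time pad. Local constraints force everyone to agree on the state, although no non-cut vertex learns anything about it from the pad.

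**Remark 1.1.** We do not determine the exact constant for a single Markov chain, and we do not classify directed graphical models.

### 1.2 Related work

The closest work is Fujii (2025), to which we owe the model, the SR gap and its connection with equilibria. That connection builds on Vetta (2002) and Roughgarden (2015). The posterior sampling strategy and the idea of scaling up its marginals also appear in Fujii's proofs. To our knowledge, the SR gap has not been studied for priors between the two extremes.

Markov random fields have been used in auction design and online optimization by Cai and Oikonomou (2021), Livanos et al. (2024) and Gao et al. (2025). Their guarantees deteriorate with the strength of the interactions, whereas ours depend on the graph alone. Adamczyk et al. (2015) give revenue guarantees in terms of the degree of the graph. In distributed submodular maximization (Gharesifard and Smith, 2018), a graph specifies who observes whom. Our players observe nobody else.

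Several ingredients are classical. We use the Poisson form of the multilinear extension from work on the correlation gap (Vondrák, 2007; Călinescu et al., 2011). With one nested family, Lemma 3.2 is the greedy analysis of Fisher et al. (1978), phrased in the manner of decoupling for tangent sequences (de la Peña and Giné, 1999). Bou-Rabee and de la Peña (2025) apply such decoupling to sums along Markov chains. Writing a conditional expectation as a forward projection followed by a backward one is in the spirit of Rota (1962). Hiding one useful element among shared ones, as in Proposition 3.5, is familiar from composable core-sets (Indyk et al., 2014) and from Fujii's example.

## 2 Preliminaries

### 2.1 Bayesian games with submodular social welfare

We follow the model of Fujii (2025). The players are $N=[n]$. Player $i$ has a type $\theta_i$ in a finite set $\Theta_i$, and $\theta=(\theta_i)_{i\in N}$ is drawn from a prior $\rho$. We write $\theta_I=(\theta_i)_{i\in I}$. A player of type $\theta_i$ chooses from a finite nonempty set $A_i^{\theta_i}$. These sets are pairwise disjoint, and $E$ is their union.

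The welfare of an action profile $a$ is $f(a):=f(\{a_1,\dots,a_n\})$, where $f\colon2^E\to\mathbb R_{\ge0}$ is monotone and submodular. The welfare is a *coverage* function if each action covers a subset of a weighted finite universe and $f$ is the total weight covered.

For each $\theta$, fix an optimal profile $a^\theta\in\prod_iA_i^{\theta_i}$. A strategy $s_i$ maps each type $\theta_i$ to an action in $A_i^{\theta_i}$. Define
$$\mathsf{OPT}=\mathbb E f(a^\theta),\qquad \mathsf{STR}=\max_s\ \mathbb E f(s_1(\theta_1),\dots,s_n(\theta_n)).$$
We assume $\mathsf{OPT}>0$. The SR gap of the game is $\mathsf{STR}/\mathsf{OPT}$. For a class $\mathcal P$ of priors, $\gamma(\mathcal P)$ is the infimum of the SR gap over all games with prior in $\mathcal P$.

Throughout, $x_i\in\{0,1\}^E$ is the indicator vector of $a_i^\theta$, and
$$w_i=\mathbb E[x_i\mid\theta_i].$$
Thus $w_i$ is a distribution on $A_i^{\theta_i}$ that depends only on $\theta_i$. Under *posterior sampling*, the players independently draw their actions from $w_1,\dots,w_n$. This is a mixture of strategy profiles, so its expected welfare is at most $\mathsf{STR}$. For vectors $(z_i)_{i\in N}$, we write $z[J]=\sum_{i\in J}z_i$ and $z=z[N]$.

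### 2.2 Markov priors

Let $G$ be an undirected graph on $N$. A prior is *$G$-Markov* if $\theta_I$ and $\theta_J$ are conditionally independent given $\theta_S$ whenever $I,J,S$ are disjoint and every path from $I$ to $J$ meets $S$. We write $\gamma(G)$ for the worst-case SR gap of this class.

A prior is *pairwise on $G$* if $\rho(\theta)\propto\prod_{\{i,j\}\text{ edge}}\psi_{ij}(\theta_i,\theta_j)$ for some non-negative functions $\psi_{ij}$. Every such prior is $G$-Markov (Lauritzen, 1996, Proposition 3.8).

The edgeless graph gives the independent priors, the complete graph gives all priors, and the path gives the Markov chains. Chains need not be time-homogeneous. A pairwise prior on the graph joining players whose indices differ by at most two is a second-order Markov chain. For this graph, as for every $2$-connected graph, $\kappa=n$.

### 2.3 Submodular functions

We write $Y+u=Y\cup\{u\}$ and $f(u\mid Y)=f(Y+u)-f(Y)$. For $z\in\mathbb R_{\ge0}^E$, let $R(z)$ contain each $u\in E$ independently with probability $1-\mathrm e^{-z(u)}$, and put $H(z)=\mathbb Ef(R(z))$. Differentiation gives
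$$\partial_uH(z)=\mathbb Ef(u\mid R(z)).$$
Hence $\nabla H$ is non-negative and coordinatewise non-increasing in $z$.

**Lemma 2.1.** *Let $z,z'\in\mathbb R^E_{\ge0}$ and $X\subseteq E$.*

1. *$\langle z',\nabla H(z+z')\rangle\le H(z+z')-H(z)\le\langle z',\nabla H(z)\rangle$.*
2. *$H(z')\le H(z)+\langle z',\nabla H(z)\rangle$ and $f(X)\le H(z)+\langle\mathbf 1_X,\nabla H(z)\rangle$.*
3. *$H(\lambda z)\le\lambda H(z)$ for $\lambda\ge1$.*
4. *If $z=z^1+\dots+z^K$ with all $z^k\ge0$, then $\sum_kH(\lambda z^k)\le(K+\lambda)H(z)$ for $\lambda>0$.*
5. *The expected welfare of posterior sampling is at least $\mathbb EH(w)$. In particular, $\mathsf{STR}\ge\mathbb EH(w)$.*

*Proof.* For (1), integrate the gradient from $z$ to $z+z'$. As $H(0)\ge0$, a special case is
$$\langle z,\nabla H(z)\rangle\le H(z).\tag{2.1}$$
The first part of (2) follows from (1) and monotonicity. The second is the expectation of $f(X)\le f(R(z))+\sum_{u\in X}f(u\mid R(z))$.

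For (3), combine $H(\lambda z)\le H(z)+(\lambda-1)\langle z,\nabla H(z)\rangle$ with (2.1). For (4), sum $H(\lambda z^k)\le H(z)+\lambda\langle z^k,\nabla H(z)\rangle$ over $k$ and apply (2.1).

For (5), fix $\theta$ and let $a_i\sim w_i$. For every set $Y$,
$$\mathbb Ef(Y\cup R(w_i))\le f(Y)+\sum_uw_i(u)f(u\mid Y)=\mathbb Ef(Y+a_i).$$
The set $R(w)$ is distributed as a union of independent sets $R(w_i)$. Replacing them by the actions $a_i$ one at a time proves the claim. ∎

## 3 Strategy representability gap for Markov random fields

**Theorem 3.1.** *For every graph $G$, with $\kappa=\kappa(G)$,*
$$\frac1{4\sqrt\kappa+2}\ \le\ \gamma(G)\ \le\ \frac2{\sqrt\kappa}.$$
*If $\kappa\le2$, then $\gamma(G)\ge1/4$.*

### 3.1 Lower bound

We first bound the cost of one stage of forgetting. A family of sets is *nested* if it is totally ordered by inclusion. The next lemma holds for every prior.

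**Lemma 3.2.** *Let $J\subseteq N$ be partitioned into $J_1,\dots,J_K$. Let $I_i\subseteq N$ for $i\in J$ be sets such that $(I_i)_{i\in J_k}$ is nested for each $k$. Let $z_i\in\mathbb R_{\ge0}^E$ be functions of $\theta$, and put $y_i=\mathbb E[z_i\mid\theta_{I_i}]$. Let $V=H(z[J])$, or let $V=f(X)$ if $z[J]$ is the indicator vector of a set $X$. Then, for every $\lambda>0$,*
$$\mathbb EV\le\mathbb EH(\lambda y[J])+\frac1\lambda\sum_{k=1}^K\mathbb EH(\lambda y[J_k]).\tag{3.1}$$
*Consequently, $\mathbb EV\le(2\sqrt K+1)\,\mathbb EH(y[J])$. If $K=1$, then $\mathbb EV\le2\,\mathbb EH(y[J])$.*

*Proof.* By Lemma 2.1(2),
$$V\le H(\lambda y[J])+\sum_{i\in J}\langle z_i,\nabla H(\lambda y[J])\rangle.$$
Fix $k$ and list $J_k$ as $i_1,i_2,\dots$ so that $I_{i_1}\subseteq I_{i_2}\subseteq\cdots$. Put $b_0=0$ and $b_j=\lambda(y_{i_1}+\dots+y_{i_j})$. Then $b_j\le\lambda y[J]$, and $b_j$ is a function of $\theta_{I_{i_j}}$. Therefore
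$$\begin{aligned}
\mathbb E\langle z_{i_j},\nabla H(\lambda y[J])\rangle
&\le\mathbb E\langle z_{i_j},\nabla H(b_j)\rangle&&\text{(monotonicity of }\nabla H)\\
&=\mathbb E\langle y_{i_j},\nabla H(b_j)\rangle&&\text{(conditioning on }\theta_{I_{i_j}})\\
&\le\tfrac1\lambda\,\mathbb E[H(b_j)-H(b_{j-1})]&&\text{(Lemma 2.1(1))}.
\end{aligned}$$
The sum over $j$ telescopes to at most $\frac1\lambda\mathbb EH(\lambda y[J_k])$, which proves (3.1).

For $K=1$, take $\lambda=1$. In general, take $\lambda=\sqrt K$. By Lemma 2.1(3) and (4), the right-hand side of (3.1) is at most $(\lambda+(K+\lambda)/\lambda)\,\mathbb EH(y[J])$. ∎

Taking $z_i=x_i$, $I_i=\{i\}$ and $K=n$ already gives
$$\mathsf{OPT}\le(2\sqrt n+1)\,\mathsf{STR}\qquad\text{for every prior.}\tag{3.2}$$
To replace $n$ by $\kappa$, we assign to each player a past and a future, using the dominator structure of $G$.

**Lemma 3.3.** *Let $K=\max\{\kappa(G)-1,1\}$. There are sets $P_i,Q_i\subseteq N$ for $i\in N$ with the following properties.*

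- *(a) $P_i\cap Q_i=\{i\}$, and every path from $P_i\setminus\{i\}$ to $Q_i\setminus\{i\}$ contains $i$.*
- *(b) The family $(P_i)_{i\in N}$ is nested.*
- *(c) $N$ splits into $K$ classes, possibly empty, on each of which the family $(Q_i)$ is nested.*

*Proof.* Root each component at a non-cut vertex, such as a leaf of a spanning tree. Number the players component by component, and within each component by non-decreasing distance from the root. For $i$ in a component $C$, let
$$D_i=\{j\in C:\text{every path from the root to }j\text{ contains }i\}.$$
Set $P_i=\{1,\dots,i\}$, and let $Q_i$ be the union of $D_i$ and all components after $C$. Property (b) is immediate.

Every $j\in D_i\setminus\{i\}$ is farther from the root than $i$, so $P_i\cap Q_i=\{i\}$. A path from $P_i\setminus\{i\}$ to $Q_i\setminus\{i\}$ must lie in $C$ and lead from $C\setminus D_i$ to $D_i$. Its first vertex can be reached from the root while avoiding $i$, and its last vertex cannot. Hence the path contains $i$, which proves (a).

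For (c), note that $j\in D_i$ implies $D_j\subseteq D_i$. Suppose that $l\in D_i\cap D_j$ with $i\ne j$. Both $i$ and $j$ lie on a shortest path from the root to $l$, say with $i$ first. Then $j\in D_i$, since otherwise we could reach $j$ while avoiding $i$ and continue along this path to $l$. So the sets $D_i$ containing a given vertex are nested.

Let $l(i)$ be a vertex of $D_i$ farthest from the root. Then $D_{l(i)}=\{l(i)\}$. If $|C|\ge2$, this means that $l(i)$ is a non-cut vertex other than the root. Thus $l(\cdot)$ takes at most $K$ values in each component. Number these values within each component, and place $i$ in the class given by the number of $l(i)$.

Two players in the same class and the same component have comparable sets $Q_i$, by the previous paragraphs. If the component of $i$ precedes that of $j$, then $Q_j\subseteq Q_i$. This proves (c). ∎

*Proof of the lower bounds in Theorem 3.1.* Let $y_i=\mathbb E[x_i\mid\theta_{P_i}]$. By (b) and Lemma 3.2 with one class,
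$$\mathsf{OPT}\le2\,\mathbb EH(y).$$
By (a) and the Markov property, $\theta_{P_i}$ and $\theta_{Q_i}$ are conditionally independent given $\theta_i$. Since $y_i$ is a function of $\theta_{P_i}$,
$$\mathbb E[y_i\mid\theta_{Q_i}]=\mathbb E[y_i\mid\theta_i]=w_i.\tag{3.3}$$
By (c), we can apply Lemma 3.2 to the vectors $y_i$ and the sets $Q_i$. It gives $\mathbb EH(y)\le(2\sqrt K+1)\,\mathbb EH(w)$, and the factor improves to $2$ when $\kappa\le2$. Lemma 2.1(5) completes the proof. ∎

### 3.2 Upper bound

The next lemma lets the non-cut vertices share a hidden state through pairwise constraints.

**Lemma 3.4.** *Let $C$ be a connected graph with at least two vertices, and let $L$ be its set of non-cut vertices. Let $\Omega$ be a finite abelian group, and let $T_i$ be any function on $\Omega$ for $i\in L$. Draw $\omega\in\Omega$ and $g\in\Omega^L$ uniformly and independently. Let $g^{(i)}$ be $g$ with $\omega$ added to coordinate $i$, and set*
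$$\theta_i=(T_i(\omega),g^{(i)})\quad(i\in L),\qquad\theta_i=(\omega,g)\quad(i\in C\setminus L).$$
*Then the law of $\theta$ is pairwise on $C$. For each $i\in L$, the posterior of $\omega$ given $\theta_i$ equals its posterior given $T_i(\omega)$.*

*Proof.* The second claim holds because $g^{(i)}$ is uniform and independent of $\omega$.

For the first, let $\psi_{ij}(\theta_i,\theta_j)=1$ if some pair $(\omega,g)$ generates both types, and let it be $0$ otherwise. Every generated profile has all factors equal to $1$. Conversely, suppose that all factors of $\theta$ equal $1$, and choose a witness $(\omega^{ij},g^{ij})$ for each edge.

Fix $l\in L$. The type of each vertex $j\ne l$ displays coordinate $l$ of the pad unaltered. The displayed value equals $g_l^{ij}$ for every edge $\{i,j\}$ at $j$. So adjacent vertices of $C-l$ display the same value. As $C-l$ is connected, all its vertices display one value $g_l$. Every edge has an endpoint other than $l$, so $g_l^{ij}=g_l$ for every edge.

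All witnesses therefore have the same pad $g$. Given $g$, the type $\theta_j$ determines $\omega^{ij}$ for every edge at $j$. Since $C$ is connected, all witnesses also have the same state $\omega$.

Thus $\theta$ is generated by a pair $(\omega,g)$, and the argument shows that this pair is unique. The law of $\theta$ is therefore uniform on the profiles with $\prod\psi_{ij}=1$. ∎

**Proposition 3.5.** *For every graph $G$, there is a game with coverage welfare and a strictly positive pairwise prior on $G$ whose SR gap is less than $2/\sqrt{\kappa(G)}$.*

*Proof.* The claim is trivial for $\kappa=1$. Otherwise, let $C$ be a component whose set $L$ of non-cut vertices has size $\kappa\ge2$. Put $m=\lceil\sqrt\kappa\rceil$, and take a universe $U$ of $\kappa+m-1$ elements of unit weight.

Let $\Omega$ be the set of injections $\omega\colon L\to U$, identified arbitrarily with a cyclic group. The *kernel* $U\setminus\omega(L)$ has $m-1$ elements. Let $T_i(\omega)$ be the kernel together with $\omega(i)$. Generate the types in $C$ by Lemma 3.4, and give every player outside $C$ a single type. Player $i\in L$ chooses one element of $T_i(\omega)$ to cover. Every other player has one action, which covers nothing.

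If each $i\in L$ chooses $\omega(i)$, the welfare is $\kappa$, so $\mathsf{OPT}=\kappa$. Given $\theta_i$, the element $\omega(i)$ is uniform on $T_i(\omega)$, by symmetry and Lemma 3.4. Hence any strategy chooses it with probability $1/m$. All other choices lie in the kernel, and so
$$\mathsf{STR}\le(m-1)+\kappa/m<2\sqrt\kappa.$$

Finally, replace the zero values of the factors $\psi_{ij}$ by $\varepsilon>0$. The resulting prior is strictly positive and converges to the original one as $\varepsilon\to0$. Both $\mathsf{STR}$ and $\mathsf{OPT}$ are continuous in the prior, so the strict inequality persists for small $\varepsilon$. ∎

This completes the proof of Theorem 3.1.

## 4 Strategy representability gap for Markov chains

### 4.1 Single chain

**Theorem 4.1.** *Over games with a Markov chain prior and any number of players, the infimum of the SR gap lies in $[1/4,(3-\sqrt5)/2]$. Over such games with coverage welfare, it lies in $[0.317,(3-\sqrt5)/2]$.*

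*Proof of the lower bounds.* The bound $1/4$ is part of Theorem 3.1. For coverage welfare, fix an element of the universe. Let $\tau$ be the first player who covers it in $a^\theta$, with $\tau=\infty$ if there is none. Put $\nu=\Pr(\tau<\infty)$, which we may assume is positive, and $p_t=\Pr(\tau=t\mid\theta_t)$.

Posterior sampling covers the element with probability at least
$$\alpha=\mathbb E\Big[1-\prod_t(1-p_t)\Big],$$
and $0<\alpha\le\nu$. Let $\zeta_t=\mathbb E[1-\prod_{j>t}(1-p_j)\mid\theta_t]$. Then
$$\alpha=\sum_t\mathbb E\Big[p_t\prod_{j>t}(1-p_j)\Big]=\sum_t\mathbb E\big[\mathbf 1_{\tau=t}(1-\zeta_t)\big]=\nu-\mathbb E[\mathbf 1_{\tau<\infty}\zeta_\tau].$$
By the Markov property, $\zeta_t$ is at most the martingale $\mathbb E[1-\prod_j(1-p_j)\mid\theta_1,\dots,\theta_t]$, whose mean is $\alpha$. Doob's maximal inequality yields
$$\nu-\alpha\le\int_0^1\min\{\nu,\alpha/v\}\,dv=\alpha+\alpha\ln(\nu/\alpha).$$
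Thus $\nu/\alpha\le2+\ln(\nu/\alpha)$, which forces $\nu/\alpha<3.15$. Summing over the universe with its weights gives the bound $0.317$. ∎

For the upper bound, we turn any instance of this one-element problem into a game in which no strategy profile substantially beats posterior sampling.

**Lemma 4.2.** *Let $Z_1,\dots,Z_n$ be a Markov chain with finite state spaces, and let $\tau\in[n]$ be a function of its trajectory. Put*
$$p_t(z)=\Pr(\tau=t\mid Z_t=z),\qquad\alpha=1-\mathbb E\prod_t(1-p_t(Z_t)).$$
*For every $\varepsilon>0$, some game with coverage welfare and a Markov chain prior has SR gap at most $\alpha+\varepsilon$.*

*Proof.* Fix integers $d\ge2$ and $M$. A *$t$-tree* has a root at time $t$, a complete $d$-ary forward tree with levels at times $t+1,\dots,n$, and a complete $d$-ary backward tree with levels at times $t-1,\dots,1$. Children are numbered from $1$ to $d$.

In a *random labeling*, the root receives a copy of $Z_t$. Labels then propagate away from the root, independently along the edges, by the forward or time-reversed transition kernels of $Z$. A *route* is a path through the root with one vertex at each time. The labels along a fixed route are distributed as $Z$.

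*The game.* The type $\theta_t$ consists of $M$ labelings of the $t$-tree, and the actions are the routes. The universe is $[M]$, with weights $1/M$. A route of player $t$ covers $u\in[M]$ if its trajectory in the $u$th labeling has $\tau=t$.

*The prior.* Let $\theta_1$ consist of $M$ independent random labelings. To obtain $\theta_{t+1}$, draw $c_t,b_{t+1}\in[d]$ uniformly and independently, and do the following in all $M$ labelings.

1. The $c_t$th forward child becomes the root and keeps its forward tree.
2. The old root, with its backward tree, becomes the $b_{t+1}$th backward child.
3. The other $d-1$ backward branches are labeled afresh, starting from the label of the new root.

Each step uses fresh randomness, so the types form a Markov chain.

Condition on $\xi=(c_t,b_{t+1})_{t<n}$. The successive roots form a *spine*, and the union of the $n$ trees is the spine with side branches attached. The $M$ labelings of this union are independent and identically distributed. In each, the spine is distributed as $Z$. Given the spine, the side branches are independent, and each is propagated from the label of its spine vertex.

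The spine itself can be generated outward from time $t$ in both directions. So $\theta_t$ consists of $M$ independent random labelings, whatever the value of $\xi$. In particular, $\theta_t$ is independent of $\xi$.

*The welfare.* The spine is a route for every player. If all players choose it, every element is covered, so $\mathsf{OPT}=1$.

Now fix a strategy profile. The route of player $t$ starts forward along $c_t$ with probability $1/d$ if $t<n$, and backward along $b_t$ with probability $1/d$ if $t>1$. Hence, with probability at least $1-2n/d$, every route meets the spine only at its own root. Call such a tuple of routes *stray*.

Fix $\xi$ and a stray tuple. Its routes use pairwise different side branches. Given the spine labels $Z$ of the $u$th labeling, the players therefore cover $u$ independently, with probabilities $p_t(Z_t)$. So the elements of $[M]$ are covered independently, each with probability $\alpha$.

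The number of values of $\xi$ and of stray tuples does not depend on $M$. By the law of large numbers, the expected maximum welfare over stray tuples tends to $\alpha$ as $M\to\infty$. Thus $\limsup_{M\to\infty}\mathsf{STR}\le\alpha+2n/d$, and we choose $d$ large. ∎

*Proof of the upper bound in Theorem 4.1.* Fix $r\in(0,1)$. Let $W_0=0,W_1,\dots$ be a random walk that steps up by one with probability $r/(1+r)$ and down by one otherwise. Let $B$ be uniform on $[n]$ and independent of the walk. Set $Z_t=*$ for $t<B$ and $Z_t=W_{t-B}$ for $t\ge B$. This is a Markov chain. Let $\tau$ be the first time at which $Z$ attains its maximum over $[B,n]$.

We have $p_t(z)=0$ if $z=*$ or $z<0$. For fixed $z\ge0$, as $\min\{t,n-t\}\to\infty$,
$$n\Pr(Z_t=z)=\sum_{s<t}\Pr(W_s=z)\to r^z\,\frac{1+r}{1-r},$$
$$n\Pr(\tau=t,Z_t=z)=\Pr(W\text{ hits }z\text{ before time }t)\,\Pr\Big(\max_{s\le n-t}W_s\le0\Big)\to r^z(1-r).$$
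Hence $p_t(z)\to h:=(1-r)^2/(1+r)$.

Let $V_T$ be the number of times $s\le T$ with $W_s\ge0$, and let $V=\lim_TV_T$. Summing the first limit over $z\ge0$ gives $\mathbb EV=1/h$. We bound the contribution to $\alpha$ of the times outside $[B,B+T]$ by a union bound, using $\mathbb E\sum_tp_t(Z_t)=1$. Since $\min\{B,n-B\}\to\infty$ in probability, bounded convergence gives
$$\limsup_{n\to\infty}\alpha\le1-\mathbb E(1-h)^{V_T}+(1-h\,\mathbb EV_T).$$
Letting $T\to\infty$, we obtain $\limsup_n\alpha\le1-\eta$, where $\eta=\mathbb E(1-h)^V$.

It remains to compute $\eta$. Let $\sigma$ be the hitting time of $-1$, and put $\phi=\mathbb E(1-h)^\sigma$. From $-1$, the walk returns to $0$ with probability $r$. Therefore
$$\phi=(1-h)\,\frac{1+r\phi^2}{1+r},\qquad\eta=\phi\,(1-r+r\eta).$$
Write $\phi=1-(1-r)\beta$ with $\beta\ge0$. The two equations become
$$\beta(1+r\beta)=\frac\phi{1-h},\qquad\eta=\frac{\phi}{1+r\beta}=(1-h)\beta.$$
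As $r\to1$, we have $h\to0$, and $\beta$ stays bounded, so $\phi\to1$. Thus $\beta$ and $\eta$ tend to the positive root $(\sqrt5-1)/2$ of $\beta(1+\beta)=1$. Lemma 4.2 now gives the bound $(3-\sqrt5)/2$. ∎

### 4.2 Correlated chains

Let $\mathcal C_{n,K}$ be the class of $n$-player priors for which $N$ splits into at most $K$ ordered groups, with the types of each group forming a Markov chain. Nothing is assumed about the dependence between groups. Both stages of forgetting now involve $K$ nested families. Using the last part of Lemma 3.2 twice would lose a factor of order $K$, but the two stages can be balanced against each other.

**Theorem 4.3.** *For $1\le K\le n$, let $\delta=\max\{K^{-2/3},n^{-1/2}\}$. Then $\delta/7\le\gamma(\mathcal C_{n,K})\le12\,\delta$. The upper bound holds even for coverage welfare.*

*Proof of the lower bound.* By (3.2), it suffices to show that $\mathsf{OPT}\le7K^{2/3}\,\mathsf{STR}$. Let the groups be $N_1,\dots,N_K$. Let $P_i$ consist of $i$ and its predecessors in its group, and let $Q_i$ consist of $i$ and its successors. Put $y_i=\mathbb E[x_i\mid\theta_{P_i}]$, so that (3.3) holds. Write $\Phi=\mathbb EH(w)$, and let $\mu\ge\lambda\ge1$.

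Applying (3.1) to the vectors $x_i$ and the sets $P_i$ gives
$$\mathsf{OPT}\le\mathbb EH(\lambda y)+\frac1\lambda\sum_k\mathbb EH(\lambda y[N_k]).$$
For the second term, apply the one-class case of Lemma 3.2 inside each group, to the vectors $\lambda y_i$ and the sets $Q_i$. Together with Lemma 2.1(4), this gives
$$\sum_k\mathbb EH(\lambda y[N_k])\le2\sum_k\mathbb EH(\lambda w[N_k])\le2(K+\lambda)\Phi.$$
For the first term, apply (3.1) to all the vectors $\lambda y_i$ and the sets $Q_i$, with parameter $\mu/\lambda$. By Lemma 2.1(3) and (4),
$$\mathbb EH(\lambda y)\le\mathbb EH(\mu w)+\frac\lambda\mu\sum_k\mathbb EH(\mu w[N_k])\le\Big(\mu+\frac\lambda\mu(K+\mu)\Big)\Phi.$$
With $\lambda=K^{1/3}$ and $\mu=K^{2/3}$, we conclude that
$$\mathsf{OPT}\le(4K^{2/3}+K^{1/3}+2)\,\Phi\le7K^{2/3}\,\mathsf{STR}.\qquad∎$$

*Proof of the upper bound.* Let $m=\lfloor\min\{K^{1/3},n^{1/4}\}\rfloor$. We use $m^3\le K$ groups of $m$ players. The remaining $n-m^4$ players have a single type, cover nothing, and are appended to one group.

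Let $Y^0$ be an $m\times m$ array of independent uniform labels in $[M]$. Draw independent lines $\ell_1,\dots,\ell_{m+1}$, where $\ell_t$ is a uniform row for odd $t$ and a uniform column for even $t$. Obtain $Y^t$ from $Y^{t-1}$ by redrawing the labels on $\ell_t$. Then $Y^1,\dots,Y^m$ is a Markov chain.

The label drawn at step $t$ for the cell $\ell_t\cap\ell_{t+1}$ is overwritten at the next step. Call this draw *short-lived*. All groups use the same initial array, the same lines and the same draws, except that each group makes its short-lived draws independently. The type of the $t$th player of a group is that group's array $Y^t$. Given the lines, the draws of any one group are independent and uniform. So each group follows the Markov chain above, and each type is independent of the lines.

A player chooses a cell and covers its label. The welfare is the number of distinct labels covered. If each player takes their short-lived draw, they cover $m^4$ independent labels. Hence $\mathsf{OPT}\to m^4$ as $M\to\infty$.

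Under any strategy, the $t$th player of a group chooses $\ell_t\cap\ell_{t+1}$ with probability $1/m^2$. Every other cell of their array holds a shared draw, and there are at most $2m^2$ shared draws in total. Therefore $\mathsf{STR}\le2m^2+m^4/m^2=3m^2$. It follows that $\gamma(\mathcal C_{n,K})\le3/m^2\le12\,\delta$. ∎

## 5 Price of anarchy and stability

A game with utilities $v_i$ is a *valid utility game* if $\sum_iv_i(a)\le f(a)$ and $v_i(a)\ge f(a)-f(a_{-i})$ for all $a$ and $i$. It is *basic* if the second condition always holds with equality. By submodularity, the utilities $v_i(a)=f(a)-f(a_{-i})$ make any of our games basic.

A mediator draws recommended actions from a distribution that depends on the reported types. This rule is a *communication equilibrium* if no type of any player gains by misreporting, disobeying, or both. It is a *strategic-form coarse Bayesian solution* (SFCBS) if, under truthful reports, no player gains in expectation by replacing their recommendations with a fixed strategy.

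All concepts of Bayes (coarse) correlated equilibrium in Fujii (2025) contain the Bayes–Nash equilibria and are contained in the SFCBSs. The PoA and PoS of a concept are the expected welfare of its worst and best equilibrium, divided by $\mathsf{OPT}$.

We use two results of Fujii (2025, Lemma 4.1 and Section 5.2), which hold for every prior:

- In a valid utility game, every SFCBS has expected welfare at least $\mathsf{STR}/2$.
- In a basic utility game, every strategy profile attaining $\mathsf{STR}$ is a Bayes–Nash equilibrium.

**Corollary 5.1.** *Let $\mathcal P$ be any class of priors above. For every concept between Bayes–Nash equilibria and SFCBSs, the worst-case PoA of valid utility games with prior in $\mathcal P$ lies in $[\gamma(\mathcal P)/2,\gamma(\mathcal P)]$. The worst-case PoS of Bayes–Nash equilibria in basic utility games with prior in $\mathcal P$ equals $\gamma(\mathcal P)$.*

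*Proof.* The lower bounds follow from the two cited results. For the upper bounds, make a game with SR gap close to $\gamma(\mathcal P)$ basic. It has a Bayes–Nash equilibrium, and every such equilibrium has welfare at most $\mathsf{STR}$. ∎

In particular, all these equilibria achieve at least $\mathsf{OPT}/8$ in valid utility games with a Markov chain prior. On a cycle, the best Bayes–Nash equilibrium may achieve less than $2\,\mathsf{OPT}/\sqrt n$. Our last result shows that in the hard instances a mediator recovers this loss, even without verifying the types.

**Corollary 5.2.** *Consider the ratio of the welfare of the best communication equilibrium to that of the best Bayes–Nash equilibrium. Its supremum over basic utility games with $G$-Markov priors lies in $[\sqrt{\kappa(G)}/2,\ 4\sqrt{\kappa(G)}+2]$.*

*Proof.* The ratio is at least $1$ and at most $\mathsf{OPT}/\mathsf{STR}$. This gives the upper bound by Theorem 3.1, and the lower bound when $\kappa=1$.

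For $\kappa\ge2$, take the game of Proposition 3.5 before the perturbation by $\varepsilon$, and make it basic. If the reports are generated by a pair $(\omega,g)$, the mediator recommends $\omega(i)$ to each $i\in L$. Otherwise it recommends arbitrary actions.

When all players are truthful and obedient, each player in $L$ receives utility $1$, the largest possible value. The other players receive $0$ whatever they do. This is therefore a communication equilibrium with welfare $\kappa$, while $\mathsf{STR}<2\sqrt\kappa$. ∎
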